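# Slow Escape Fronts in the Gradient-Descent Training of Mean-Field Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention drives the token distribution of a deep Transformer toward a cluster. Isobe, Inoue, and Imaizumi showed in a noisy mean-field model that training can release the tokens from this cluster near the output. Their theorems cover one gradient step, and global minimizers when the loss is small compared with the weight decay. We analyze the entire gradient-descent trajectory, for analytic losses of any size, any positive weight decay, and any number of inputs attracted to one cluster. The layer at which the escape begins turns out to be a front that moves very slowly toward the input. With a sufficiently wide feedforward network, the front lies within $O(\sqrt s)$ layers of the output at training time $s$. It lies within $(\log s)^{O(1)}$ layers if the stationary states are nondegenerate, which holds generically. These bounds are uniform in the depth $T$. Generically, therefore, gradient descent needs $\exp(T^{c})$ steps before the output depends appreciably on the input. Conversely, whenever the energy has a second stationary state, some loss makes the front advance by $c\log s$ layers under small weight decay. The main tool is a quantitative Sard theorem whose constants do not depend on the depth.

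## 1 Introduction

A Transformer processes a prompt by moving its tokens through a long sequence of layers. When there are many tokens, this computation is described by an evolution equation for their distribution, with depth as time (Sander et al., 2022; Geshkovski et al., 2025). For prescribed symmetric weights the equation is a gradient flow, and the tokens cluster.

Isobe et al. (2026) brought training into this picture. They train a feedforward network (FFN) with weight decay in a noisy model and describe three phases: clustering in the first layers, a long plateau or *turnpike*, and an escape in the last layers. They prove the escape after one step of gradient descent (GD). They also prove an exponential turnpike bound for global minimizers, provided that the loss is too small to pay for reaching any saddle of the energy. The later iterates, which are the networks that training produces, are examined only numerically. This leaves the following question.

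> **Q.** *For how long does the clustered plateau survive gradient descent?*

The vanishing of gradients at initialization does not answer it. The weights of the last layers soon change by order one and can carry the tokens to a saddle, where backpropagation amplifies signals exponentially. The trained region could then invade the whole network.

We show that such an invasion can occur and that it is slow. Its speed depends on the stationary states that the weight budget can reach:

| Stationary states within reach | Width of the escape phase at training time $s$ | The plateau survives for |
|---|---|---|
| arbitrary | $O(\sqrt s)$ | $cT^2$ steps |
| nondegenerate (generic) | $(\log s)^{O(1)}$ | $\exp(T^{c})$ steps |
| all stable (small loss) | $O(1)$ | all steps |

Our contributions are as follows.

1. Section 3.1 shows that a wide FFN detects every mode that is not damped, and that nondegeneracy is generic.
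2. Section 3.2 proves that the near-critical values of the training objective occupy a small set, uniformly in the depth.
3. Section 3.3 deduces a turnpike bound for every GD iterate, with the widths above. As long as the escape phase is a small fraction of the depth, the network ignores its input.
4. Section 3.4 proves a logarithmic lower bound on the width. The depth-independent boundary layer of the small-loss regime therefore fails in general.

**Notation.** Let $\mathbb S=\mathbb S^{d-1}$ with $d\ge2$, let $\omega$ be its uniform distribution, and let $\mathcal P$ be its set of probability measures. We identify a measure with its density. The operators $\nabla,\operatorname{div},\Delta$ act on the sphere, and $P^\perp$ is the tangent projection. Let $X$ be the Hilbert space of mean-zero distributions in $H^{-d}(\mathbb S)$, with norm $|\cdot|$. Then $\mathcal P$ is a compact subset of $\omega+X$, on which $|\cdot|$ metrizes narrow convergence. We also use $|\cdot|$ for Euclidean norms and norms on a single layer, and $\|\cdot\|$ for $L^2$ or $\ell^2$ norms across layers.

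## 2 Framework and problem setting

### 2.1 Token dynamics

Fix $\varepsilon>0$, a symmetric matrix $A$, and $U\in C^\infty(\mathbb S)$. Set
$$K(x,y)=e^{\langle x,Ay\rangle}+U(x)+U(y),\qquad E(\mu)=\varepsilon\int\mu\log\mu\,d\omega-\frac12\iint K\,d\mu\,d\mu ,$$
and write $K*\mu=\int K(\cdot,y)\,d\mu(y)$. For an integer depth $T$ and weights $W\in L^2(0,T;\mathbb R^m)$, the token distribution solves
$$\partial_t\mu+\operatorname{div}\big(\mu\,(\nabla K*\mu+P^\perp u_{W_t}[\mu])\big)=\varepsilon\Delta\mu,\qquad u_\theta[\mu](x)=\sum_{j=1}^m\theta_j\int\kappa_j(x,y)\,d\mu(y),\tag{2.1}$$
where the $\kappa_j$ are smooth $\mathbb R^d$-valued kernels. We write $\mu^W_t[\mu_0]$ for the solution with input $\mu_0$. For $W=0$ it is the Wasserstein gradient flow of $E$.

The model of Isobe et al. is the case $U=0$ and $u_\theta(x)=\theta\sigma(x)$, with a matrix $\theta$ and a smooth feature map $\sigma$. Equation (2.1) also allows a trained correction to the value matrix. The term $\nabla U$ represents a frozen FFN shared by all layers.

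Let $\mathcal U$ be the finite-dimensional space of smooth functions $\psi$ for which some $\theta$ satisfies $P^\perp u_\theta[\mu]=\nabla\psi$ for all $\mu\in\mathcal P$.

**Assumption 2.1 (Wide FFN).** We have $e^{\langle x,Ay\rangle}=K_1(x,y)+K_2(x,y)$, where $K_1\in\mathcal U\otimes\mathcal U$ is symmetric and $\|K_2\|_\infty<\varepsilon$.

This holds if the components of $\sigma$ span the polynomials of degree less than $q$, where $\sum_{n>q}\|A\|^n/n!<\varepsilon$. It also holds for sufficiently rich finite families of neurons with a smooth nonpolynomial activation. Indeed, $\mathcal U$ then contains the ridge functions built from an antiderivative of the activation, and such functions have dense span (Pinkus, 1999). The required width does not depend on $T$.

### 2.2 Training by gradient descent

Given inputs $\mu_0^1,\dots,\mu_0^N$, losses $\ell_i\colon\mathcal P\to\mathbb R$, and a weight decay $\lambda>0$, the objective is
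$$J(W)=\frac1N\sum_{i=1}^N\ell_i\big(\mu_T^W[\mu_0^i]\big)+\frac\lambda2\|W\|^2 .$$

**Assumption 2.2 (Analytic losses).** The $\ell_i$ extend holomorphically, with a common bound, to a common neighborhood of $\mathcal P$ in the complexification of $\omega+X$.

**Example 2.3.** Any loss $\Psi(\int\psi\,d\mu)$ qualifies if $\psi$ is smooth and vector-valued and $\Psi$ is real-analytic near the convex hull of $\psi(\mathbb S)$. This includes the bag-of-words and alignment losses of Isobe et al.

We run GD from $W^0=0$ with any step sizes that satisfy the Armijo condition:
$$W^{k+1}=W^k-\alpha_k\nabla J(W^k),\qquad 0<\alpha_k\le1/\lambda,\qquad J(W^{k+1})\le J(W^k)-\tfrac12\alpha_k\delta_k^2,\tag{2.2}$$
where $\delta_k=\|\nabla J(W^k)\|$. Small constant steps and backtracking line search both qualify. The *training time* is $s_k=\sum_{l<k}\alpha_l\le k/\lambda$.

Fix $R>0$ with $\operatorname{osc}\ell_i\le\lambda R^2/2$ for all $i$. We do not assume that $R$ is small. By (2.2),
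$$\|W^k\|\le R,\qquad\sum_k\alpha_k\delta_k^2\le\lambda R^2.\tag{2.3}$$

## 3 Main mathematical results

Constants below may depend on the model, on $\lambda$ and $R$, and on the quantities fixed in the assumptions. They never depend on $T$, $N$, $k$, or the step sizes.

### 3.1 Landscape of the energy

A *stationary state* is a measure $\nu\in\mathcal P$ with $\nu\propto e^{K*\nu/\varepsilon}$. Its Hessian on the mean-zero space $L^2_0(\nu)$ is
$$H_\nu h=\varepsilon h-\Pi_0\,K*(h\nu),$$
where $\Pi_0$ subtracts the mean. We call $\nu$ *nondegenerate* if $H_\nu$ is injective and *stable* if $H_\nu>0$.

**Assumption 3.1 (Clustering inputs).** There are a stable state $\bar\mu$ and a compact set $\mathcal C\subset\mathcal P$, containing $\bar\mu$ and all the inputs, such that the untrained flow from each point of $\mathcal C$ converges to $\bar\mu$.

For example, let $A$ be positive definite with a simple top eigenvalue, let $U=0$, and let $\varepsilon$ be small. Then $E$ has two stable clustered minimizers (Isobe et al., 2026, Proposition 3.2), and $\mathcal C$ can be any compact part of the basin of one of them that contains it. The assumption persists under small changes of $U$.

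With $C_u=\frac12\sup\{|u_\theta[\mu](x)|^2:|\theta|\le1,\ \mu\in\mathcal P,\ x\in\mathbb S\}$, the stationary states within reach are
$$\mathcal S=\{\nu\text{ stationary}:E(\nu)\le E(\bar\mu)+C_uR^2\}.$$
The untrained flow linearized at $\nu$ is $L_\nu(h\nu)=\operatorname{div}(\nu\nabla H_\nu h)$. Its adjoint acts on functions modulo constants by $L_\nu^*\phi=H_\nu\Delta_\nu\phi$, where $\Delta_\nu\phi=\nu^{-1}\operatorname{div}(\nu\nabla\phi)$.

**Proposition 3.2 (Detectability and genericity).** *Suppose Assumption 2.1.*

*(a) At every stationary state $\nu$, the eigenvalues of $L_\nu^*$ are real. They are nonzero if $\nu$ is nondegenerate and negative if $\nu$ is stable.*

*(b) If $\phi$ is an eigenfunction with a nonnegative eigenvalue, then $\int\nabla\phi\cdot\nabla\psi\,d\nu\ne0$ for some $\psi\in\mathcal U$.*

*(c) For Lebesgue-almost every $U\in\mathcal U$, all stationary states are nondegenerate.*

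Part (b) is the Hautus condition of control theory. It implies that backpropagation cannot produce a large signal at a saddle without also producing a large gradient.

### 3.2 A Sard theorem uniform in depth

A long plateau erases the input. We therefore compare $J$ with the reference objective
$$\bar J(W)=\bar\ell\big(\mu_T^W[\bar\mu]\big)+\frac\lambda2\|W\|^2,\qquad\bar\ell=\frac1N\sum_i\ell_i .$$

**Theorem 3.3 (Near-critical values).** *Suppose Assumptions 2.1, 2.2, and 3.1, and suppose that all states in $\mathcal S$ are nondegenerate. There are $C,Q_0$ such that, for every $T$ and every $\delta>0$, the set*
$$\mathcal V(\delta)=\{\bar J(W):\|W\|\le R,\ \|\nabla\bar J(W)\|\le\delta\}$$
*is covered by at most $C\log^{Q_0}(2+1/\delta)$ intervals of length $\delta$.*

Finite-dimensional Sard theorems do not give this directly. The number of layers is unbounded, and derivatives of $\bar J$ can grow exponentially with $T$.

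***Proof sketch.*** We replace $\bar J$ by its Lagrangian, which couples only neighboring layers and has uniformly bounded second derivatives. A near-critical point consists of boundedly many transitions separated by plateaus. Cutting every plateau to length $O(\log(1/\delta))$ changes the value by $O(\delta^2)$. The shortened configurations fit into polylogarithmically many balls of fixed radius. On each ball the Hessian has boundedly many small eigenvalues, so the problem reduces to a polynomial in boundedly many variables. The full proof is in Appendix A.2.

### 3.3 Turnpike bound along gradient descent

**Theorem 3.4 (Slow escape front).** *Suppose Assumptions 2.1, 2.2, and 3.1. There are $a,C>0$ such that every iterate of (2.2) and every $\mu_0\in\mathcal C$ satisfy, for $0\le t\le T$,*
$$\|W^k\|_{L^2(0,t)}\le Ce^{-a(T-D_k-t)},\qquad\big|\mu_t^{W^k}[\mu_0]-\bar\mu\big|\le C\big(e^{-at}+e^{-a(T-D_k-t)}\big).\tag{3.1}$$
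*For $t\ge1$, the second bound also holds for $|E(\mu_t^{W^k}[\mu_0])-E(\bar\mu)|$. One may take*

*(i) $D_k=C(1+\sqrt{s_k})$ in all cases;*

*(ii) $D_k=C\log^Q(2+s_k)$, for some $Q\ge1$, if all states in $\mathcal S$ are nondegenerate;*

*(iii) $D_k=C$ if all states in $\mathcal S$ are stable.*

By Proposition 3.2(c), case (ii) applies for almost every frozen $U\in\mathcal U$, simultaneously for all losses and all $\lambda>0$. The small-loss, small-noise regime of Isobe et al. (2026, Theorem 3.9) falls under case (iii). Letting the step sizes tend to zero gives the same bounds for gradient flow.

***Proof sketch.*** Ahead of the front, the gradient decays exponentially and weight decay keeps the weights small. To advance the front by a fixed number of layers, GD must therefore travel a fixed distance in weight space. By (2.3), its path length is $O(\sqrt{s_k})$. Theorem 3.3 improves this bound. While the gradient has size $\delta$, the objective stays in a set of measure $\delta\,\mathrm{polylog}(1/\delta)$, and it falls by about $\delta$ per unit of distance traveled. The full proof is in Appendix A.3.

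**Corollary 3.5 (The network ignores its input).** *Let $T$ be large. Suppose $k\le cT^2$ in case (i), $k\le\exp(cT^{1/Q})$ in case (ii), or $k$ arbitrary in case (iii). Then*
$$\sup_{\mu_0,\mu_0'\in\mathcal C}\big|\mu_T^{W^k}[\mu_0]-\mu_T^{W^k}[\mu_0']\big|\le Ce^{-aT}.$$
*In particular, the training loss is at least $\min_{\mathcal P}\bar\ell-Ce^{-aT}$, where $\min_{\mathcal P}\bar\ell$ is the loss of the best constant prediction.*

**Remark 3.6 (The escape persists).** For $k\ge1$ we have $J(W^k)\le J(0)-\alpha_0\delta_0^2/2$. Since the losses are Lipschitz, the outputs lie at mean distance at least $c\alpha_0\delta_0^2-Ce^{-aT}$ from $\bar\mu$. Later steps therefore never undo the escape created by the first.

### 3.4 A logarithmic lower bound

Take the single input $\bar\mu$ and a small fixed radius $r_1$. Let $\tau$ be the first integer $n$ with $|\mu_n^W[\bar\mu]-\bar\mu|>r_1$, or $T$ if there is none. Define $\operatorname{width}(W)=T-\tau$.

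**Theorem 3.7 (The front moves).** *Suppose Assumption 2.1. Let $\bar\mu$ be stable and let $\nu\ne\bar\mu$ be any stationary state. There are $\lambda_0>0$ and a loss $\ell\ge0$, satisfying Assumption 2.2 and vanishing only at $\nu$, such that for $0<\lambda\le\lambda_0$ and $\|W\|\le R$,*
$$\operatorname{width}(W)\ge c\min\Big\{\log\frac1{\|\nabla J(W)\|},\,T\Big\}-C.\tag{3.2}$$
*Consequently, along (2.2),*
$$\operatorname{width}(W^l)\ge c\min\{\log s_k,T\}-C$$
*for all $l<k$, except for steps of total training time at most $\lambda R^2\sqrt{s_k}$.*

Thus case (ii) is optimal up to the exponent $Q$. After an exponentially long training time, the escape in this example begins a positive fraction of the depth before the output. We also obtain a dichotomy under Assumption 2.1: the width stays bounded for every analytic loss and every $\lambda>0$ if and only if $\bar\mu$ is the only stationary state.

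## 4 Related Work, Limitations, and Discussion

**Relation to the training of mean-field Transformers.** The model, the three phases, and the energy inequality behind Lemma A.2 are due to Isobe et al. (2026). Barboni et al. (2026) and Herty and Liu (2026) prove local convergence of gradient flow for deep mean-field Transformers, on a fixed depth interval and under a nondegeneracy condition on the tangent kernel. Here the interval grows, and the weights need not stay near their initial values or near a minimizer.

**Relation to vanishing gradients.** That contraction suppresses gradients goes back to Bengio et al. (1994). For collapsed Transformers it is analyzed at initialization by Noci et al. (2022) and Scardala et al. (2026). Shamir (2019) proves training times exponential in depth for scalar linear networks. Hofmann and Mäder (2026) observe collapsed language models whose loss stays near the unigram entropy. This resembles Corollary 3.5, although their architecture and optimizer differ from ours.

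**Relation to turnpike and Sard theory.** Hyperbolicity of the optimality system and detectability are standard tools for optimal trajectories (Trélat and Zuazua, 2015; Grüne et al., 2020; Geshkovski and Zuazua, 2022). Kalise et al. (2025) use the Hautus test to stabilize McKean–Vlasov equations. Quantitative Sard theorems are due to Yomdin (1983), and D'Acunto and Kurdyka (2006, 2021) developed the related bounds on lengths of gradient trajectories. The new point in Theorem 3.3 is uniformity in the horizon. The logarithmic motion resembles that of the metastable fronts of Carr and Pego (1989).

**Limitations.** We do not know whether $Q=1$ is always possible. The constants are not explicit and may be very large for small $\lambda$ or $\varepsilon$. For $U=0$ and a large loss, bound (i) needs no information about the saddles, but we have not verified the nondegeneracy needed for (ii). The inputs lie in one basin, and the query–key matrix is frozen. Stochastic and adaptive optimizers are not covered.

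## 5 Conclusion

In a generic noisy mean-field Transformer with a wide FFN and weight decay, the three-phase picture holds along gradient descent for superpolynomially many steps, whatever the size of the loss. Saddles can make the escape phase widen during training, but only polylogarithmically. Until it covers a positive fraction of the depth, the network cannot distinguish inputs that cluster together.

## References

- Z. Artstein (1983). Stabilization with relaxed controls. *Nonlinear Anal.* 7.
- R. Barboni, M. V. de Hoop, T. Furuya, G. Peyré (2026). Training infinitely deep and wide Transformers. arXiv:2605.17660.
- Y. Bengio, P. Simard, P. Frasconi (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Netw.* 5.
- J. Carr, R. L. Pego (1989). Metastable patterns in solutions of $u_t=\varepsilon^2u_{xx}-f(u)$. *Comm. Pure Appl. Math.* 42.
- D. D'Acunto, K. Kurdyka (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38.
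- D. D'Acunto, K. Kurdyka (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet (2025). A mathematical perspective on Transformers. *Bull. Amer. Math. Soc.* 62.
- B. Geshkovski, E. Zuazua (2022). Turnpike in optimal control of PDEs, ResNets, and beyond. *Acta Numer.* 31.
- L. Grüne, M. Schaller, A. Schiela (2020). Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. *J. Differential Equations* 268.
- M. Herty, H. Liu (2026). A mean-field theory of Transformers: well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055.
- M. Hofmann, P. Mäder (2026). Force without transmission: a depth-induced rank collapse that no loss on the representation reopens. arXiv:2610.09958.
- N. Isobe, D. Inoue, M. Imaizumi (2026). Training-induced escape from token clustering in a mean-field formulation of Transformers. arXiv:2605.07772.
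- D. Kalise, L. M. Moschen, G. A. Pavliotis (2025). Linearization-based feedback stabilization of McKean–Vlasov PDEs. Preprint.
- J. Milnor (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15.
- L. Noci et al. (2022). Signal propagation in Transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numer.* 8.
- M. E. Sander, P. Ablin, M. Blondel, G. Peyré (2022). Sinkformers: Transformers with doubly stochastic attention. *AISTATS*.
- M. Scardala, M. Romito, A. Agazzi, G. Bruno (2026). Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
- O. Shamir (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*.
- E. Trélat, E. Zuazua (2015). The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258.
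- Y. Yomdin (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

## A Additional proofs

We cut $[0,T]$ into unit layers and use the following objects.

| Symbol | Meaning |
|---|---|
| $w_n\in\mathsf W=L^2(0,1;\mathbb R^m)$ | restriction of $W$ to $[n,n+1]$ |
| $F(\mu,w)$ | solution of (2.1) after one unit layer |
| $\mu_n$ | reference trajectory $\mu_n^W[\bar\mu]$ |
| $\mathsf A_n,\ \mathsf B_n$ | $D_\mu F$ and $D_wF$ at $(\mu_n,w_n)$ |
| $\mathsf A_\nu=e^{L_\nu},\ \mathsf B_\nu$ | $D_\mu F$ and $D_wF$ at $(\nu,0)$ |

Identifying $X$ with its dual, backpropagation reads
$$\phi_T=\nabla\bar\ell(\mu_T),\qquad\phi_n=\mathsf A_n^*\phi_{n+1},\qquad(\nabla\bar J)_n=\lambda w_n+\mathsf B_n^*\phi_{n+1}.\tag{A.1}$$
With $\theta=W_t$, we also write (2.1) as $\dot\mu=f_0(\mu)+\sum_{j\ge1}\theta_jf_j(\mu)$. Here $f_0(\mu)=\varepsilon\Delta\mu+b_0(\mu,\mu)$ and $f_j(\mu)=b_j(\mu,\mu)$, where
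$$b_j(\mu,\mu')=-\operatorname{div}\Big(\mu P^\perp\!\int\kappa_j(\cdot,y)\,d\mu'(y)\Big),\qquad\kappa_0=\nabla_xK.$$
Each $b_j$ is a bounded bilinear map $H^p\times H^{-d}\to H^{p-1}$ for every integer $p$.

### A.1 Proof for Section 3.1

***Proof of Proposition 3.2.*** (a) Eigenfunctions are smooth by elliptic regularity. If $L_\nu^*\phi=\gamma\phi$, then $h=\Delta_\nu\phi$ is nonzero. Pairing the equation with $h$ gives
$$\gamma\int|\nabla\phi|^2\,d\nu=-\langle H_\nu h,h\rangle_{L^2(\nu)}.\tag{A.2}$$
So $\gamma$ is real, and it is negative if $H_\nu>0$. If $\gamma=0$, then $H_\nu h=0$.

(b) If $h$ is orthogonal to $\mathcal U$ in $L^2(\nu)$, only $K_2$ contributes to the interaction term. Hence
$$\langle H_\nu h,h\rangle_{L^2(\nu)}\ge(\varepsilon-\|K_2\|_\infty)\|h\|_{L^2(\nu)}^2.\tag{A.3}$$
If all the integrals in (b) vanish, then $h=\Delta_\nu\phi$ is orthogonal to $\mathcal U$. Now (A.2) and (A.3) give $\gamma<0$.

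(c) For $v\in C(\mathbb S)/\mathbb R$, let $\nu_v\propto e^v$. Stationary states are the zeros of the smooth map
$$G(v,U)=\varepsilon v-(K_1+K_2)*\nu_v-U\in C(\mathbb S)/\mathbb R.$$
At a zero, $D_vG=H_\nu$ is Fredholm of index zero, and its range is the $L^2(\nu)$-orthogonal complement of its kernel. By (A.3), no nonzero element of the kernel is orthogonal to $\mathcal U$. Thus $DG$ is onto, and $G^{-1}(0)$ is a second-countable manifold of dimension $\dim\mathcal U$. By Sard's theorem, almost every $U$ is a regular value of its projection to $\mathcal U$. For such $U$, every $H_\nu$ is invertible. ∎

### A.2 Proof for Section 3.2

We first study one layer and bound the adjoint state. We then prove two general lemmas and combine them.

#### A.2.1 The one-layer map

**Lemma A.1.** *Let $\mathcal Z=\mathcal P\times\{|w|\le R\}$. For some $\rho>0$, the solution map on one layer extends to a bounded holomorphic map from the complex $\rho$-neighborhood of $\mathcal Z$ into $C([0,1];H^{-d})$. Its endpoint $F$ is bounded in every $H^p$. For each $\eta>0$ there are finite-rank orthogonal projections $\Pi$ on $X\oplus\mathsf W$ and $\Pi'$ on $X$ such that, on $\mathcal Z$,*
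$$\|DF\,(I-\Pi)\|+\|(I-\Pi')DF\|+\|D^2F[(I-\Pi)\,\cdot\,,\cdot\,]\|\le\eta.\tag{A.4}$$

***Proof.*** A solution that is bounded in $H^{-d}$ satisfies
$$\tfrac d{dt}\|\mu\|_{H^p}^2+\varepsilon\|\mu\|_{H^{p+1}}^2\le C_p(1+|W_t|^2)\|\mu\|_{H^p}^2.$$
Iterating in $p$ bounds every Sobolev norm at positive times. This applies to probability solutions.

Perturb data in $\mathcal Z$ by a complex pair $(\xi_0,v)$. As long as the difference $\xi$ of the solutions has norm at most one,
$$\tfrac d{dt}|\xi|^2\le C(1+|w(t)|^2+|v(t)|^2)|\xi|^2+C|v(t)|^2.$$
For small $\rho$, Gronwall's lemma keeps $|\xi|<1$ on $[0,1]$. The equation is polynomial, and its linearization is an isomorphism on the parabolic energy space. Holomorphy follows from the implicit function theorem. By Cauchy's estimate, $DF$ is bounded into $H^{1-d}$, which gives the second bound in (A.4).

Suppose that data converge weakly within a slightly smaller neighborhood. The equation is affine in $w$, so the Aubin–Lions lemma and uniqueness show that the solutions converge in $L^2(0,1;H^{-d})$. The endpoints converge weakly. They are bounded in $H^{1-d}$, so they converge in norm.

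Now take finite-rank projections increasing to $I$. Suppose that the first or third term in (A.4) does not tend to zero uniformly. Then there are $\zeta_l\rightharpoonup\zeta$ in $\mathcal Z$ and unit vectors $y_l\rightharpoonup0$, $y_l'\rightharpoonup y'$ such that $DF(\zeta_l)y_l$ or $D^2F(\zeta_l)[y_l,y_l']$ stays away from zero. Cauchy's formula for $F(\zeta_l+ty_l+t'y_l')$ and dominated convergence exclude this. ∎

In particular, all derivatives of $F$ are bounded on $\mathcal Z$, and $\mathsf A_\nu$ is compact.

#### A.2.2 Energy budget and adjoint bound

**Lemma A.2.** *For each $r>0$ there is $M(r)$ such that, whenever $\|W\|\le R$, all but $M(r)$ indices $n$ satisfy $|w_n|\le r$ and $\operatorname{dist}(\mu_n,\mathcal S)\le r$.*

***Proof.*** Let $I(\mu)=\int|\nabla(\varepsilon\log\mu-K*\mu)|^2d\mu$. The reference trajectory is smooth and positive, and Young's inequality gives
$$\tfrac d{dt}E(\mu_t)\le-\tfrac12I(\mu_t)+C_u|W_t|^2.$$
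Since $E$ is bounded below, $E(\mu_t)\le E(\bar\mu)+C_uR^2$ and $\int_0^TI(\mu_t)\,dt\le C$.

If $I(\mu^l)\to0$ and $\mu^l\to\nu$, then $\varepsilon\nabla\nu=\nu\nabla K*\nu$ in distributions, so $\nu$ is stationary. The sublevel sets of $E$ are compact. Hence, on the sublevel set above, $I$ has a positive lower bound outside any $r'$-neighborhood of $\mathcal S$.

For all but boundedly many $n$, the trajectory therefore comes within $r'$ of $\mathcal S$ during $[n-1,n]$, and $|w_{n-1}|,|w_n|\le r'$. Lipschitz dependence on the data gives $\operatorname{dist}(\mu_n,\mathcal S)\le Cr'$. Take $r'$ small. ∎

**Lemma A.3.** *If $\|W\|\le R$, then $\max_n|\phi_n|\le C(1+\|\nabla\bar J(W)\|)$. If all states in $\mathcal S$ are stable, then $|\phi_n|\le Ce^{-a(T-n)}$.*

***Proof.*** Fix $\nu\in\mathcal S$. The $j$th component of $\mathsf B_\nu^*\phi$ is the function $t\mapsto\langle e^{(1-t)L_\nu^*}\phi,f_j(\nu)\rangle$.

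Consider the finite-dimensional spectral subspace of $L_\nu^*$ for the nonnegative eigenvalues. Differentiating in $t$ shows that the kernel of $\mathsf B_\nu^*$ in this subspace is $L_\nu^*$-invariant. By Proposition 3.2(b) it contains no eigenvector, so it is trivial. On the complementary spectral subspace, the powers of $\mathsf A_\nu^*$ decay exponentially. Splitting $(\mathsf A_\nu^*)^{l-1}\phi$ into these two parts gives, for some $l=l_\nu$,
$$|(\mathsf A_\nu^*)^l\phi|\le\tfrac14|\phi|+C|\mathsf B_\nu^*(\mathsf A_\nu^*)^{l-1}\phi|.$$
By continuity there is $r_\nu>0$ such that
$$|\phi_{n-l}|\le\tfrac12|\phi_n|+C|\mathsf B_{n-l}^*\phi_{n-l+1}|\tag{A.5}$$
whenever $|\mu_j-\nu|+|w_j|\le r_\nu$ for $n-l\le j<n$.

Cover the compact set $\mathcal S$ by finitely many balls $B(\nu,r_\nu/2)$. By Lemma A.2 with small $r$ and the Lipschitz bound on $F$, one of the corresponding estimates (A.5) applies at all but boundedly many $n$. At the remaining indices we use $|\phi_{n-1}|\le C|\phi_n|$, which also controls the indices skipped by (A.5).

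By (A.1), the last term in (A.5) is at most $C(\lambda R+\|\nabla\bar J\|)$. Stepping backward from $T$ and summing a geometric series proves the first claim. At stable states that term is absent, which proves the second. ∎

#### A.2.3 Two general lemmas

**Lemma A.4.** *Let $\mathsf A$ be a bounded operator with no spectrum on the unit circle, and let $\Pi^s,\Pi^u$ be its stable and unstable projections. There are $r_h>0$ and $\vartheta\in(0,1)$ such that, if*
$$|y_{n+1}-\mathsf Ay_n|\le r_h|y_n|+e_n\qquad(n_-\le n<n_+),$$
*then $|y_n|\le C\Omega_n$, where*
$$\Omega_n=\vartheta^{n-n_-}|\Pi^sy_{n_-}|+\vartheta^{n_+-n}|\Pi^uy_{n_+}|+\sum_j\vartheta^{|n-j|}e_j.$$

***Proof.*** Sum the stable part forward and the unstable part backward. For $\vartheta$ close to one, this gives
$$|y_n|\le C\Omega_n+Cr_h\sum_j\vartheta^{2|n-j|}|y_j|.$$
We may assume $\Omega_n>0$, by adding a constant and letting it tend to zero. Since $\Omega_j\le\vartheta^{-|n-j|}\Omega_n$, the last term is at most $\frac12\Omega_n\max_j(|y_j|/\Omega_j)$ for small $r_h$. Divide by $\Omega_n$ and take the maximum. ∎

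We use two facts about a real algebraic set in $\mathbb R^n$, $n\ge2$, that is defined by one polynomial of degree at most $q$ and contained in a ball of radius $r$. It has at most $C_nq^n$ connected components (Milnor, 1964). Any two points of one component are joined within it by a curve of length at most $C_nrq^{n-1}$ (D'Acunto and Kurdyka, 2006).

**Lemma A.5.** *Let $f$ be holomorphic on the ball of radius $\rho$ in the complexification of a real Hilbert space, and real at real points. Suppose that $\|D^2f\|\le C_0$, that $\|\nabla f(0)\|\le\delta$, and that $\|D^2f(0)\zeta\|\ge c_1\|\zeta\|$ on a subspace of codimension at most $n_0$. There are $r_*,\delta_*,C>0$, depending only on $\rho,C_0,c_1,n_0$, such that for $\delta\le\delta_*$ the set*
$$\{f(z):z\text{ real},\ \|z\|\le r_*,\ \|\nabla f(z)\|\le\delta\}$$
*is covered by $C\log^{2n_0+3}(1/\delta)$ intervals of length $\delta$.*

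***Proof.*** Let $H=D^2f(0)$, and let $Y$ be its spectral subspace for $[-c_1/2,c_1/2]$. Then $\dim Y\le n_0$, and $\|H^{-1}\|\le2/c_1$ on $Y^\perp$. By Cauchy's estimate, we can choose $r_*$ so that $\|D^2f-H\|\le c_1/8$ on the complex ball of radius $4r_*$.

For complex $y\in Y$ with $\|y\|<2r_*$ and small $\delta$, the map
$$h\mapsto h-H^{-1}\Pi_{Y^\perp}\nabla f(y+h)$$
is a $\frac14$-contraction of the ball of radius $2r_*$ in $Y^\perp$ into itself. Its fixed point $h(y)$ is holomorphic. So is $\varphi(y)=f(y+h(y))$, and $|\varphi-f(0)|\le C$.

If $z=y+h$ is as in the statement, the contraction property gives $\|h-h(y)\|\le C\delta$. Thus $|f(z)-\varphi(y)|\le C\delta^2$ and $\|\nabla\varphi(y)\|\le C\delta$.

Let $P$ be the Taylor polynomial of $\varphi$ of degree $q=\lceil C\log(1/\delta)\rceil$. It approximates $\varphi$ within $\delta$ in $C^1$ on $\{\|y\|\le r_*\}$. It therefore suffices to cover the values of $P$ on
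$$\{(y,t_1,t_2):\|y\|^2+t_1^2=r_*^2,\ \|\nabla P(y)\|^2+t_2^2=(C\delta)^2\}.$$
Summing squares, this bounded set is defined by one polynomial of degree at most $4q$ in at most $n_0+2$ variables. Along a curve in it, $P$ changes by at most $C\delta$ times the length. The two facts above give $Cq^{n_0+2}$ components, on each of which $P$ varies by at most $C\delta q^{n_0+1}$. ∎

#### A.2.4 Proof of Theorem 3.3

Since $\bar J$ is uniformly bounded on $\{\|W\|\le R\}$, we may assume that $\delta$ is small. By Proposition 3.2(a), no $\mathsf A_\nu$ with $\nu\in\mathcal S$ has spectrum on the unit circle. These states are thus isolated fixed points of $F(\cdot,0)$, and $\mathcal S$ is finite.

Treat $z_n=(w_n,\mu_{n+1},\phi_{n+1})$, $0\le n<T$, as independent variables, with $\mu_0=\bar\mu$. Define
$$\mathcal L_T(z)=\bar\ell(\mu_T)+\sum_{n<T}\Big(\frac\lambda2|w_n|^2+\langle\phi_{n+1},F(\mu_n,w_n)-\mu_{n+1}\rangle\Big).$$
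If $z$ consists of weights together with their trajectory and adjoint, then $\mathcal L_T(z)=\bar J(W)$ and $\|\nabla\mathcal L_T(z)\|=\|\nabla\bar J(W)\|$.

Call $z$ *admissible*, with constants $C,M,\vartheta$, if the following hold.

- We have $\mu_n\in\mathcal P$, $|w_n|\le R$, $|\phi_n|\le C$, and $\|\nabla\mathcal L_T(z)\|\le C\delta$.
- There is a set $\mathcal M$ of at most $M$ *marks*, including $0$ and $T-1$. There are states $\nu_n\in\mathcal S$, constant between consecutive marks, such that
$$|z_n-(0,\nu_n,0)|\le C\vartheta^{\operatorname{dist}(n,\mathcal M)}+e_n,\qquad\|e\|\le C\delta.\tag{A.6}$$

**Step 1: Near-critical points are admissible.** Let $\|W\|\le R$ and $\|\nabla\bar J(W)\|\le\delta$. Lemma A.3 bounds $\phi$. Mark $0$, $T-1$, and the exceptional indices of Lemma A.2 for a small fixed $r$.

Since $\mathcal S$ is finite and $F$ is Lipschitz, each maximal unmarked run $n_-\le n<n_+$ stays near a single state $\nu$. There $\|\mathsf A_n-\mathsf A_\nu\|\le Cr$. Lemma A.4, applied backward to $\mathsf A_\nu^*$, gives
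$$|\phi_n|\le C(\vartheta^{n-n_-}+\vartheta^{n_+-n}).$$
Next, (A.1) gives $\lambda|w_n|\le C|\phi_{n+1}|+|(\nabla\bar J)_n|$. Finally,
$$|\mu_{n+1}-\nu-\mathsf A_\nu(\mu_n-\nu)|\le Cr|\mu_n-\nu|+C|w_n|.$$
Lemma A.4 and Young's convolution inequality now give (A.6), after increasing $\vartheta<1$.

**Step 2: Shortening the plateaus.** Choose $L=\lceil C\log(1/\delta)\rceil$ with $\vartheta^L\le\delta$. Delete every index at distance greater than $L$ from $\mathcal M$.

The $n$th summand of $\mathcal L_T$ depends only on $(z_{n-1},z_n)$. It vanishes, together with its first derivatives, when both equal $(0,\nu,0)$. By (A.6), the deleted entries and their retained neighbors have total $\ell^2$ distance $O(\delta)$ from such points. The deletion therefore changes the value by $O(\delta^2)$. It changes the gradient at the new junctions by $O(\delta)$.

The resulting sequence is admissible with a larger constant and has length $T'\le M(2L+1)$. It remains to cover the values of $\mathcal L_{T'}$ on admissible sequences of these lengths. We drop the prime.

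**Step 3: The Hessian has boundedly many small eigenvalues.** Let $z$ be admissible and let $\eta>0$ be small. Call $n$ a *core* index if $\operatorname{dist}(n,\mathcal M)\le L_0$. Set $S_n=\langle\phi_{n+1},D^2F(\mu_n,w_n)\rangle$, an operator on $X\oplus\mathsf W$. By (A.6), for $L_0=L_0(\eta)$ large and $\delta$ small, every non-core index satisfies
$$\|\mathsf A_n-\mathsf A_{\nu_n}\|+\|S_n\|\le\eta.$$

For a variation $\zeta_n=(v_n,\xi_{n+1},\pi_{n+1})$, with $\xi_0=0$, the components of $D^2\mathcal L_T(z)\zeta$ are
$$\begin{aligned}
&\mathsf A_n^*\pi_{n+1}-\pi_n+[S_n(\xi_n,v_n)]_X\quad(1\le n<T),\qquad D^2\bar\ell(\mu_T)\xi_T-\pi_T,&&\text{(I)}\\
&\lambda v_n+\mathsf B_n^*\pi_{n+1}+[S_n(\xi_n,v_n)]_{\mathsf W},&&\text{(II)}\\
&\mathsf A_n\xi_n+\mathsf B_nv_n-\xi_{n+1}.&&\text{(III)}
\end{aligned}$$
Impose the following linear conditions.

- At each core index, $\Pi(\xi_n,v_n)=0$ and $\Pi'\pi_{n+1}=0$, with the projections of (A.4).
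- On each maximal non-core run $n_-\le n<n_+$, $\Pi^u\xi_{n_+}=0$ and $(\Pi^u)^*\pi_{n_-}=0$. Here $\Pi^u$ is the finite-rank unstable projection of the corresponding $\mathsf A_\nu$.

They define a subspace of codimension at most $n_0(\eta)$, independently of $T$ and $\delta$. For $\zeta$ in this subspace, put $\Theta=\|D^2\mathcal L_T(z)\zeta\|+\eta\|\zeta\|$. The constants in the following estimates do not depend on $\eta$.

At every index, $|S_n(\xi_n,v_n)|\le C\eta|(\xi_n,v_n)|$. At core indices, (A.4) also gives
$$|\mathsf A_n\xi_n+\mathsf B_nv_n|\le\eta|(\xi_n,v_n)|,\qquad|\mathsf A_n^*\pi_{n+1}|\le\eta|\pi_{n+1}|.$$
By (III), the entries $\xi_{n+1}$ with $n$ in the core have $\ell^2$ norm at most $C\Theta$. They include $\xi_T$ and every $\xi_{n_-}$. By (I), the same bound holds for $\pi_T$ and for the entries $\pi_n$ with $n\ge1$ in the core. They include every $\pi_{n_+}$.

Apply Lemma A.4 backward to (I) on each non-core run. The unstable boundary term vanishes, so $\|\pi\|\le C\Theta$. Then (II) gives $\|v\|\le C\Theta$. Applying Lemma A.4 forward to (III) gives $\|\xi\|\le C\Theta$.

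Thus $\|\zeta\|\le C\Theta$. Fixing $\eta$ small yields $\|D^2\mathcal L_T(z)\zeta\|\ge c_1\|\zeta\|$ on the subspace.

Only neighboring entries interact in $\mathcal L_T$. By Lemma A.1 and Assumption 2.2, it is holomorphic with uniformly bounded Hessian on a complex $\ell^2$ ball of fixed radius around $z$. Lemma A.5 therefore applies around every admissible $z$, with $C\delta$ in place of $\delta$ and with one radius $r_*$.

**Step 4: Counting the balls.** There are at most $CT^M$ choices of the marks and of the states between them. Fix one. By (A.6), for a large fixed $L_1$ and small $\delta$, the indices farther than $L_1$ from $\mathcal M$ contribute at most $r_*/2$ to the distance between two admissible sequences.

The remaining indices are bounded in number. At these indices $\mu_{n+1}$ lies in the compact set $\mathcal P$. Since $\|\nabla\mathcal L_T\|\le C\delta$, the vectors $-\lambda w_n$ and $\phi_n$ with $n<T$ lie within $C\delta$ of the components of $DF(\mu_n,w_n)^*\phi_{n+1}$. By (A.4), these range over a fixed totally bounded set. Likewise, $\phi_T$ lies within $C\delta$ of $\nabla\bar\ell(\mathcal P)$, a uniformly Lipschitz image of $\mathcal P$.

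For small $\delta$, the admissible sequences of length $T$ are therefore covered by $CT^M$ balls of radius $r_*$ with admissible centers. Apply Lemma A.5 to each ball and sum over $T\le M(2L+1)$. This proves the theorem with $Q_0=M+2n_0+4$. ∎

### A.3 Proof for Section 3.3

We first control the layers ahead of the front. We then bound the front by the path length of GD, and the path length by Theorem 3.3.

**Lemma A.6 (Quiet layers).** *There are $r_0,a>0$ and $c_0\in(0,1)$ with the following property. Suppose that $\|W\|\le R$ and $|w_n|\le r_0$ for $n<\tau$. Then, for $n\le\tau$ and $\mu'\in\mathcal C$,*
$$|\phi_n|\le Ce^{-a(\tau-n)}|\phi_\tau|,\qquad|\mu_n^W[\mu']-\bar\mu|\le Ce^{-an}|\mu'-\bar\mu|+C\sum_{j<n}e^{-a(n-j)}|w_j|.\tag{A.7}$$
*If moreover $\tau\ge(1-c_0)T$, then*
$$|\mu_T^W[\mu']-\mu_T|+|J(W)-\bar J(W)|+\|\nabla J(W)-\nabla\bar J(W)\|\le Ce^{-aT}.\tag{A.8}$$

***Proof.*** Choose an equivalent norm on $X$ in which $\|\mathsf A_{\bar\mu}\|<1$. For $|w|\le r_0$, the map $F(\cdot,w)$ preserves a small ball around $\bar\mu$, and its derivative there has norm at most $\vartheta<1$. By compactness, the untrained flow carries $\mathcal C$ into the interior of this ball within a fixed number of layers. This persists for $|w_n|\le r_0$ if $r_0$ is small. Iteration proves (A.7).

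Let $\Lambda\ge1$ bound $DF$. The trajectories from $\mu'$ and $\bar\mu$ differ by at most $C\vartheta^n$ for $n\le\tau$, and by at most $C\vartheta^\tau\Lambda^{T-\tau}$ afterward.

The gradient of the $i$th loss with respect to $w_n$ is a product of adjoint derivatives of $F$ applied to $\nabla\ell_i$. Compare it with the same product along the reference trajectory, whose average over $i$ is $\mathsf B_n^*\phi_{n+1}$. For $n<\tau/2$, both are at most $C\vartheta^{\tau/2}\Lambda^{T-\tau}$. For $n\ge\tau/2$, exchanging the factors one at a time bounds their difference by $CT\vartheta^{\tau/2}\Lambda^{2(T-\tau)}$. Sum over $n$ and take $c_0$ and $a$ small. ∎

***Proof of Theorem 3.4.*** Define the front $\tau_k$ as the least $n$ such that $|w_n^l|>r_0$ for some $l\le k$, or $T$ if there is none. It is nonincreasing, and $\tau_0=T$. Call $k\ge1$ *early* if $\tau_{k-1}\ge(1-c_0)T$. Let $\operatorname{Len}_k=\sum_{l<k}\alpha_l\delta_l$ be the path length. The case $k=0$ follows from (A.7). In Steps 1–3, $k$ is early.

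**Step 1: Weights ahead of the front.** For $l<k$ and $n<\tau_{k-1}$, Lemmas A.3 and A.6 give
$$|(\nabla J(W^l)-\lambda W^l)_n|\le Ce^{-a(\tau_{k-1}-n)}(1+\delta_l).$$
Unrolling (2.2) gives
$$W^k=-\sum_{l<k}\beta_l\big(\nabla J(W^l)-\lambda W^l\big),\qquad\beta_l=\alpha_l\prod_{l<j<k}(1-\lambda\alpha_j).$$
Here $0\le\beta_l\le\alpha_l$ and $\sum\beta_l\le1/\lambda$. Using $\delta_l\le1+\delta_l^2$ and (2.3), we obtain
$$|w_n^k|\le C_1e^{-a(\tau_{k-1}-n)}\qquad(n<\tau_{k-1}).\tag{A.9}$$
In case (iii), the second part of Lemma A.3 gives $|w_n^k|\le Ce^{-a(T-n)}$ for all $n$ in the same way. Hence $T-\tau_k\le C$ in that case.

**Step 2: Moving the front costs path length.** Choose an integer $M_0\ge1$ with $C_1e^{-aM_0}\le r_0/2$. By (A.9), the front moves by fewer than $M_0$ layers in each early step. Moreover, $|w_n^l|\le r_0/2$ for $l\le k$ and $n\le\tau_l-M_0$.

Suppose that $l<l'\le k$ and $\tau_{l'}\le\tau_l-M_0$. At the layer $n=\tau_{l'}$, the weight grows from at most $r_0/2$ to more than $r_0$ at some point between these iterates. Hence $\operatorname{Len}_{l'}-\operatorname{Len}_l\ge r_0/2$. Splitting the motion into advances of between $M_0$ and $2M_0$ layers gives
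$$T-\tau_k\le C(1+\operatorname{Len}_k).\tag{A.10}$$

**Step 3: Path length.** By Cauchy–Schwarz and (2.3), $\operatorname{Len}_k\le R\sqrt{\lambda s_k}$. This is the bound needed for (i).

For (ii), put $\underline\delta=1/(2+s_k)$. If $\underline\delta<e^{-aT}$, then already $T-\tau_k\le T\le C\log(2+s_k)$. Suppose therefore that $\underline\delta\ge e^{-aT}$. Steps with $\delta_l\le\underline\delta$ contribute at most $1$ to $\operatorname{Len}_k$. Steps with $\delta_l>1$ contribute at most $\lambda R^2$.

Fix a dyadic $\delta\in[\underline\delta,1]$ and consider the steps $l<k$ with $\delta/2<\delta_l\le\delta$. By (2.2), the intervals
$$\big[J(W^l)-\tfrac12\alpha_l\delta_l^2,\ J(W^l)\big]$$
have disjoint interiors. By (A.8) and $\alpha_l\le1/\lambda$, they lie within $C\delta$ of $\mathcal V(C\delta)$. Theorem 3.3 bounds their total length by $C\delta\log^{Q_0}(2+1/\delta)$. These steps therefore contribute at most $C\log^{Q_0}(2+1/\delta)$ to $\operatorname{Len}_k$. Summing over the dyadic scales gives
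$$\operatorname{Len}_k\le C\log^{Q_0+1}(2+s_k).$$

**Step 4: Conclusion.** We have shown that $T-\tau_k\le D_k$ for early $k$ in all three cases, with $Q=Q_0+1$. For these $k$, (3.1) follows from (A.9), (A.7), and Lipschitz dependence within a layer. Beyond the front it follows from boundedness.

If $k$ is not early, let $k_0$ be the last early index. Then $c_0T<T-\tau_{k_0}\le D_k$. After replacing $D_k$ by $D_k/c_0$ we have $D_k\ge T$, and (3.1) is trivial. In particular, $T-\tau_k\le D_k$ for every $k$.

Finally, stationarity of $\bar\mu$ gives
$$E(\mu)-E(\bar\mu)=\varepsilon\operatorname{KL}(\mu\,|\,\bar\mu)-\tfrac12\iint K\,d(\mu-\bar\mu)^{\otimes2}.$$
Its absolute value is at most $C\|\mu-\bar\mu\|_{L^2}^2\le C|\mu-\bar\mu|\,\|\mu-\bar\mu\|_{H^d}$. For $t\ge1$, the last factor is bounded by Lemma A.1. ∎

***Proof of Corollary 3.5.*** Since $s_k\le k/\lambda$, the stated ranges give $T-\tau_k\le D_k\le c_0T$. Apply (A.8). ∎

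### A.4 Proof for Section 3.4

We choose the loss to be a control Lyapunov function in the sense of Artstein (1983). The Hamiltonian of the training problem is then positive at the output. It is almost zero on a long initial plateau, and it is almost conserved when the gradient is small.

***Proof of Theorem 3.7.***

**Step 1: The loss.** Put $\tilde U=U+K_1*\nu$ and $\tilde K(x,y)=K_2(x,y)+\tilde U(x)+\tilde U(y)$. Let $\tilde S_t$ be the untrained flow with kernel $\tilde K$, and let $\tilde f$ be its vector field. Up to a constant, $\tilde K*\mu=K*\mu-K_1*(\mu-\nu)$, and $K_1*(\mu-\nu)\in\mathcal U$. Hence
$$\tilde f(\mu)=f_0(\mu)+\sum_{j\ge1}\tilde\theta_j(\mu)f_j(\mu),\qquad|\tilde\theta(\mu)|\le C|\mu-\nu|.$$

The state $\nu$ is stationary for $\tilde K$, and it is stable because $\|K_2\|_\infty<\varepsilon$. It is also the only stationary state. Indeed, for any stationary $\nu'$, Pinsker's inequality and the two stationarity equations give
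$$\varepsilon\|\nu'-\nu\|_{L^1}^2\le\varepsilon\int\log\frac{\nu'}\nu\,d(\nu'-\nu)=\iint K_2\,d(\nu'-\nu)^{\otimes2}\le\|K_2\|_\infty\|\nu'-\nu\|_{L^1}^2.$$

After one layer, the energy associated with $\tilde K$ is uniformly bounded on $\mathcal P$. The argument of Lemma A.2 then brings every trajectory close to $\nu$ within a bounded time, after which it contracts exponentially. Together with Lipschitz dependence, this gives an integer $t_0$ with $|\tilde S_{t_0}\mu-\nu|\le\frac12|\mu-\nu|$ on $\mathcal P$. Define
$$\ell(\mu)=\int_0^{t_0}|\tilde S_t\mu-\nu|^2\,dt.$$
Lemma A.1, applied to $\tilde K$, shows that $\ell$ satisfies Assumption 2.2 and that $|\nabla\ell(\mu)|\le C|\mu-\nu|$.

For smooth $\mu\in\mathcal P$,
$$\langle\nabla\ell,\tilde f\rangle=|\tilde S_{t_0}\mu-\nu|^2-|\mu-\nu|^2\le-\tfrac34|\mu-\nu|^2.$$
Completing the square gives, for $\lambda\le\lambda_0$,
$$\frac12\sum_{j\ge1}\langle\nabla\ell,f_j\rangle^2-\lambda\langle\nabla\ell,f_0\rangle\ \ge\ \frac{3\lambda}4|\mu-\nu|^2-\frac{\lambda^2}2|\tilde\theta(\mu)|^2\ \ge\ \frac\lambda2|\mu-\nu|^2.\tag{A.11}$$

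**Step 2: The Hamiltonian.** Fix $W$ with $\|W\|\le R$. The trajectory $\mu_t$ from $\bar\mu$ is bounded in every Sobolev space, uniformly in $t$ and $T$. Let $\phi_t$ be the gradient of the terminal loss with respect to the state at the real time $t$. Put
$$g_j(t)=\langle\phi_t,f_j(\mu_t)\rangle\quad(0\le j\le m),\qquad g=(g_1,\dots,g_m),$$
so that $\nabla J=\lambda W+g$.

Write $(\theta_1,\dots,\theta_m)=W_t$ and $\theta_0=1$. The adjoint equation gives
$$\dot g_j=\sum_{i=0}^m\theta_i\big\langle\phi_t,(Df_j\,f_i-Df_i\,f_j)(\mu_t)\big\rangle.$$
Thus $|\dot g|\le C(1+|W_t|)|\phi_t|$. Antisymmetry gives $\dot g_0+W_t\cdot\dot g=0$. The function $\mathcal H=\frac12|g|^2-\lambda g_0$ therefore satisfies
$$\dot{\mathcal H}=(\nabla J)_t\cdot\dot g.\tag{A.12}$$

**Step 3: The estimate.** Let $D=\operatorname{width}(W)$, $\delta=\|\nabla J(W)\|$, and $b=|\mu_T-\nu|$. Take $r_1$ so small that the $r_1$-ball around $\bar\mu$ lies in the contraction ball of Lemma A.6. Among the first $T-D$ layers, at most $R^2/r_0^2$ have $|w_n|>r_0$, and the others contract. Hence
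$$|\phi_t|\le Ce^{CD}e^{-a(T-t)}b,\qquad\|g\|+\|\dot g\|\le Ce^{CD}b.$$
Since $f_0(\bar\mu)=0$, we have $\mathcal H(0)=\frac12|g(0)|^2$. By (A.11), $\mathcal H(T)\ge\lambda b^2/2$. Integrating (A.12) gives
$$\tfrac\lambda2b^2\le C\delta e^{CD}b+Ce^{2CD-2aT}b^2.\tag{A.13}$$

It remains to bound $b$ from below. By (A.7), there is $r'>0$ such that $\|W\|\le r'$ implies $b\ge\frac12|\nu-\bar\mu|$. We may assume $\delta\le\lambda r'/2$, since otherwise (3.2) is trivial. If $\|W\|>r'$, then $\|g\|\ge\lambda\|W\|-\delta\ge\lambda r'/2$. In both cases $b\ge ce^{-CD}$.

Dividing (A.13) by $b^2$ now yields
$$1\le Ce^{2CD}(\delta+e^{-2aT}),$$
which is (3.2).

By (2.3), the steps $l<k$ with $\delta_l>s_k^{-1/4}$ have total training time at most $\lambda R^2\sqrt{s_k}$. Applying (3.2) to the remaining steps completes the proof. ∎
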